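\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathptmx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MPC}{\mathrm{MPC}}
\newcommand{\DET}{\mathrm{DET}}

\begin{document}

\title{A Short Proof of Deterministic Implementation\\ for Atomless Priors on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For an atomless prior on the real line with finite first moment, the posterior-mean distributions generated by deterministic signals are exactly the mean-preserving contractions of the prior. We give a short, self-contained proof of this known theorem. The prior is pooled on countably many intervals, chosen so short that the target can still be reached by a random message. Inside each interval, an explicit function of the state has a continuous distribution and carries no information about the mean, so it can replace the randomization. The proof uses only quantile functions and elementary integration. It needs no shadows, curtain couplings, or recursive construction.
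\end{abstract}

\section{Introduction}

When payoffs depend on beliefs only through their means, an information designer with prior $F$ on $\R$ typically solves a problem of the form
\begin{equation}\label{Eq: Problem}
\max_{G\in\mathcal A}\ \mathcal V(G),\qquad \mathcal A\subseteq\MPC(F).
\end{equation}
Here $G$ is the distribution of the posterior mean, and $\MPC(F)$ collects the mean-preserving contractions of $F$. The main theorem of \citet[Theorem~1]{Sun} says that this designer never needs to randomize, provided $F$ is atomless and has a finite first moment. For $X\sim F$ and any $G\in\MPC(F)$, some Borel map $T$ satisfies $T(X)\sim G$ and $\E[X|T(X)]=T(X)$. Sun deduces this from the backward-Monge theorem of \citet[Theorem~2.1]{NWZ}, which carries all of the difficulty.

We prove the theorem directly, under the same assumptions. There are two steps beyond the classical theory of stochastic signals.

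The first step gives up a little information. Wherever the majorization constraint between $F$ and $G$ is slack, we pool the prior on short intervals. This replaces arcs of the integrated quantile function by chords, and short chords still respect the constraint. The target can therefore be generated by a stochastic signal that draws its message from one fixed lottery on each interval and reveals all remaining states.

The second step uses the discarded information to run the lotteries. On each interval, consider the height of the chord above the arc. This function of the state takes each value at most twice, so its distribution is continuous and it can simulate any lottery. By the chain rule, conditioning on it leaves the mean of the interval unchanged. Using it in place of the random draw thus preserves both the distribution of messages and their posterior means.

\paragraph{Related literature}
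The existence theorem is due to \citet{NWZ} and, independently, \citet[Theorem~1.2]{HN}. Both proofs build on shadows and the left-curtain coupling of \citet{BJ}. The first uses the left-monotonicity and two-graph structure of that coupling to show that it is backward deterministic under a density condition. It then extracts pieces satisfying this condition recursively and shows that they exhaust both marginals. The second splits the problem into countably many regular subproblems and alternates left and right curtains within each. The argument below needs none of these steps. Those papers also obtain results that we do not reprove, including denseness of deterministic couplings and a detailed description of supports. The nested-interval results of \citet{Sun} are likewise outside our scope.

The closest work in method is \citet{Ercan}, who constructs backward-Monge couplings in higher dimensions under additional hypotheses, such as conditions on affine spans. As described in Sections~1.7--1.8 of that paper, the target is divided into barycentric shares, which are then realized by mean-independent factors. Our second step is the same mechanism, and we claim no novelty for it. Our contribution is to combine it with the pooling step. On the line, that step produces suitable cells for every feasible target at once, with no irreducibility or span condition to verify and no approximation to correct.

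The individual tools also have precedents. The stochastic benchmark is a form of the theorems of \citet{Strassen} and \citet{Ryff}, and we prove it with the coupling of \citet{JM}. Cutting a potential function by straight lines is familiar from \citet{CW}, and \citet{GK} use such functions in persuasion. Our intervals shrink near the boundary of the slack region as in a Whitney decomposition. The level sets of the chord's height give the classical splitting of a distribution into two-point distributions with a common mean; see \citet{Pinelis}. Removing randomization by exploiting atomlessness goes back to \citet{DWW}.

Section~\ref{Sec: Equivalence} proves the theorem. Section~\ref{Sec: Signal} works out an example and treats priors with atoms, and Section~\ref{Sec: Conclusion} concludes. Appendix~\ref{App: Proof} proves the classical benchmark, so that the argument relies on none of the cited papers.

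\section{Feasible-set equivalence}\label{Sec: Equivalence}

The state $X$ has a cumulative distribution function (cdf) $F$ on $\R$ with finite first moment. A cdf $G$ belongs to $\MPC(F)$ if it has a finite first moment and $\int\varphi\,dG\le\int\varphi\,dF$ for all convex $\varphi:\R\to\R$. It belongs to $\DET(F)$ if there is a Borel map $T:\R\to\R$ with
\[
T(X)\sim G\qquad\text{and}\qquad \E[X|T(X)]=T(X)\quad\text{a.s.}
\]

For a cdf $H$, write $H^{-1}(t):=\inf\{x:H(x)\ge t\}$ for $0<t<1$. ``Uniform'' means uniform on $(0,1)$ unless another interval is named. We use two standard facts. If $W$ is uniform, then $H^{-1}(W)\sim H$. If $H$ is continuous and $Z\sim H$, then $H^{-1}$ is strictly increasing, $H(Z)$ is uniform, and $H^{-1}(H(Z))=Z$ a.s. Throughout,
\[
f:=F^{-1}\qquad\text{and}\qquad g:=G^{-1}
\]
are the quantile functions of the prior and the target. No densities are assumed.

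\paragraph{The stochastic benchmark.}
We start from the classical fact that majorization suffices for implementation by a \emph{random} message.

\begin{lemma}\label{Lemma: Stochastic}
Let $y,g:(0,1)\to\R$ be non-decreasing and integrable, with
\begin{equation}\label{Eq: Majorization}
\int_0^t y\le\int_0^t g\quad\text{for all }t\in[0,1],\quad\text{and equality at }t=1.
\end{equation}
Then there is a random pair $(V,M)$ such that $V$ is uniform, $M$ has the same law as $g(V)$, $\E[y(V)|M]=M$, and $M=y(V)$ a.s.\ on the event $\{g(V)=y(V)\}$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{Lemma: Stochastic}]
This is Strassen's theorem on the line, with the common mass on $\{g=y\}$ left in place. Appendix~\ref{App: Proof} gives a direct proof.
\end{proof}

\paragraph{Pooling on short intervals.}
The next lemma coarsens the prior while keeping the target feasible.

\begin{lemma}\label{Lemma: Pooling}
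Let $G\in\MPC(F)$. There is an at most countable family of disjoint intervals $J_k\subseteq(0,1)$ of positive length with the following property. If $y_k$ is the average of $f$ over $J_k$, then
\[
y(t):=\begin{cases}y_k,&t\in J_k,\\ f(t),&t\notin\bigcup_kJ_k,\end{cases}
\]
is non-decreasing and integrable, satisfies \eqref{Eq: Majorization}, and equals $g$ a.e.\ outside $\bigcup_kJ_k$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{Lemma: Pooling}]
Put $\Phi(t):=\int_0^tf$ and $\Gamma(t):=\int_0^tg$. The means agree, so $\Phi(1)=\Gamma(1)$. For $0<t<1$ and $z=f(t)$, convexity of $x\mapsto(z-x)_+$ gives
\[
tz-\Gamma(t)\le\int_0^1(z-g)_+\le\int_0^1(z-f)_+=tz-\Phi(t).
\]
Hence $\Phi\le\Gamma$. Let $O:=\{\Phi<\Gamma\}$, an open subset of $(0,1)$. Every point of $(0,1)\setminus O$ minimizes $\Gamma-\Phi$, whose derivative is $g-f$ almost everywhere. Thus $f=g$ a.e.\ outside $O$.

Cut each component of $O$ into countably many intervals $(a,b]$ with $[a,b]\subset O$. On each such $[a,b]$, the gap $\Gamma-\Phi$ has a minimum $\delta>0$. By uniform continuity, we can cut $(a,b]$ into finitely many half-open intervals on whose closures $\Phi$ varies by at most $\delta$. The resulting intervals $J_k=(a_k,b_k]$ partition $O$ and satisfy
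\begin{equation}\label{Eq: Chord}
\max\{\Phi(a_k),\Phi(b_k)\}\le\Gamma(t)\qquad\text{for all }t\in J_k.
\end{equation}

Averaging a non-decreasing function over disjoint intervals keeps it non-decreasing, and $\int|y|\le\int|f|$. The function $t\mapsto\int_0^ty$ equals $\Phi$ at every point that is not interior to some $J_k$, including $t=1$. On $[a_k,b_k]$ it interpolates linearly between $\Phi(a_k)$ and $\Phi(b_k)$. So \eqref{Eq: Majorization} follows from $\Phi\le\Gamma$ and \eqref{Eq: Chord}.
\end{proof}

\paragraph{Running a lottery inside an interval.}
An interval of states can send messages with any prescribed distribution while revealing nothing about its mean.

\begin{lemma}\label{Lemma: Lottery}
Let $W$ be uniform on a bounded interval $J$ with endpoints $a<b$. Let $f$ be strictly increasing and integrable on $J$, with average $\bar f$. For every cdf $H$ there is a Borel map $\tau:J\to\R$ such that $\tau(W)\sim H$ and $\E[f(W)|\tau(W)]=\bar f$.
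\end{lemma}
\begin{proof}[Proof of Lemma~\ref{Lemma: Lottery}]
Let $D(t):=\int_a^t(\bar f-f)$. This function is absolutely continuous and strictly concave, and $D(a)=D(b)=0$. For any continuous $\psi:\R\to\R$ with antiderivative $\Psi$, the chain rule gives
\begin{equation}\label{Eq: Chain}
\int_a^b\bigl(\bar f-f(t)\bigr)\,\psi(D(t))\,dt=\Psi(D(b))-\Psi(D(a))=0.
\end{equation}
Continuous test functions determine a finite signed measure, so $\E[f(W)|D(W)]=\bar f$.

By strict concavity, $D$ takes each value at most twice. The cdf $K$ of $D(W)$ is therefore continuous, and $K(D(W))$ is uniform. Define
\begin{equation}\label{Eq: Map}
\tau:=H^{-1}\circ K\circ D,
\end{equation}
with $\tau:=0$ on the null set where $K\circ D\in\{0,1\}$. Then $\tau(W)\sim H$. Since $\tau(W)$ is a function of $D(W)$, iterated expectations give $\E[f(W)|\tau(W)]=\bar f$.
\end{proof}

We can now prove the theorem as stated by \citet{Sun}.

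\begin{theorem}[Feasible-set equivalence]\label{Theorem: Main}
For every atomless prior $F$ on $\R$ with finite first moment, $\DET(F)=\MPC(F)$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{Theorem: Main}]
The conditional Jensen inequality gives $\DET(F)\subseteq\MPC(F)$.

Conversely, let $G\in\MPC(F)$. Because $F$ is atomless, $f$ is strictly increasing, $W:=F(X)$ is uniform, and $X=f(W)$ a.s. Take $(J_k)$ and $y$ from Lemma~\ref{Lemma: Pooling}, and then $(V,M)$ from Lemma~\ref{Lemma: Stochastic}, so that $M\sim G$. Let $G_k$ be the cdf of $M$ conditional on $V\in J_k$. On each $J_k$, define $\tau$ by Lemma~\ref{Lemma: Lottery} with $H=G_k$. On the rest of $(0,1)$, set $\tau:=f$. There are countably many pieces, so $\tau$ is Borel.

The pairs $(y(W),\tau(W))$ and $(y(V),M)$ have the same law. Indeed, conditional on its uniform variable lying in $J_k$, each pair has first coordinate $y_k$ and second coordinate distributed as $G_k$. When its uniform variable takes a value $t\notin\bigcup_kJ_k$, each pair a.s.\ equals $(f(t),f(t))$, because $y=f=g$ a.e.\ there.

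In particular, $\tau(W)\sim G$. Moreover, for every bounded Borel function $\varphi$,
\begin{align*}
\E[X\,\varphi(\tau(W))]&=\E[y(W)\,\varphi(\tau(W))]\\
&=\E[y(V)\,\varphi(M)]=\E[M\,\varphi(M)]=\E[\tau(W)\,\varphi(\tau(W))].
\end{align*}
The first equality holds on each event $\{W\in J_k\}$ by Lemma~\ref{Lemma: Lottery}, and off these events because $y=f$ there. The contributions can be summed since $f$ and $y$ are integrable. The second and fourth equalities use the equality of laws, and the third uses Lemma~\ref{Lemma: Stochastic}. Hence $\E[X|\tau(W)]=\tau(W)$. With $\tau(0):=\tau(1):=0$, the Borel map $T:=\tau\circ F$ shows that $G\in\DET(F)$.
\end{proof}

\textbf{Implication of Theorem~\ref{Theorem: Main}.}
As \citet{Sun} observes, for such priors a restriction to deterministic signals does not change the value of \eqref{Eq: Problem}, whatever $\mathcal V$ and $\mathcal A$ may be.

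\textbf{Remark.}
Lemmas~\ref{Lemma: Stochastic} and~\ref{Lemma: Pooling} do not use atomlessness. They apply, for instance, to Sun's example of a prior uniform on $\{0,1\}$ and a target uniform on $\{1/4,3/4\}$, which has no deterministic implementation. Randomization is removed only when Lemma~\ref{Lemma: Lottery} is applied to the rank $W=F(X)$.

\section{What does the construction deliver?}\label{Sec: Signal}

\subsection{An example}

Any family of intervals with the properties in Lemma~\ref{Lemma: Pooling} can be used, and sometimes very few are needed. Let $F$ be uniform on $[0,1]$ and $G$ uniform on $[1/4,3/4]$, so that $f(t)=t$ and $g(t)=1/4+t/2$. The intervals $J_1=(0,1/2]$ and $J_2=(1/2,1)$ have means $1/4$ and $3/4$, and \eqref{Eq: Majorization} holds.

A message with posterior mean $m$ must come from $J_2$ with probability $2(m-1/4)$. The two lotteries are therefore
\[
G_1(m)=1-4(3/4-m)^2\qquad\text{and}\qquad G_2(m)=4(m-1/4)^2,\qquad m\in[1/4,3/4].
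\]
The function $K\circ D$ equals $1-|4x-1|$ on $J_1$ and $1-|4x-3|$ on $J_2$. Formula~\eqref{Eq: Map} yields
\[
T(x)=\begin{cases}
\frac34-\frac12\sqrt{|4x-1|},&x\in J_1,\\[1ex]
\frac14+\frac12\sqrt{1-|4x-3|},&x\in J_2.
\end{cases}
\]
Each message $m\in(1/4,3/4)$ pools two states symmetric about $1/4$ with two states symmetric about $3/4$. The two pairs have posterior probabilities $2(3/4-m)$ and $2(m-1/4)$, so the posterior mean is $m$.

\subsection{Priors with atoms}

\citet[Theorem~2.1]{NWZ} show more generally that randomization can be confined to the atoms of the prior. A small change in Lemma~\ref{Lemma: Lottery} gives this statement too.

\begin{proposition}\label{Prop: Atoms}
Let $F$ be any cdf on $\R$ with finite first moment, and let $G\in\MPC(F)$. There are a random pair $(X,M)$ and a Borel map $T$ such that $X\sim F$, $M\sim G$, $\E[X|M]=M$, and $M=T(X)$ whenever $X$ is not an atom of $F$.
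\end{proposition}
\begin{proof}[Proof of Proposition~\ref{Prop: Atoms}]
Lemma~\ref{Lemma: Lottery} remains true when $f$ is only non-decreasing. To see this, redefine $D(t):=t$ on the set $\{f=\bar f\}$. The integral in \eqref{Eq: Chain} is unaffected, so it still vanishes. The new function is strictly monotone on each of $\{f<\bar f\}$, $\{f=\bar f\}$, and $\{f>\bar f\}$. It thus takes each value at most three times, and the rest of that proof applies.

Now start from a uniform $W$ and set $X:=f(W)$. The proof of Theorem~\ref{Theorem: Main} gives a Borel map $\tau$ with $\tau(W)\sim G$ and $\E[X|\tau(W)]=\tau(W)$. Since $F(X^-)\le W\le F(X)$, we have $W=F(X)$ whenever $X$ is not an atom. Take $M:=\tau(W)$ and $T:=\tau\circ F$.
\end{proof}

\section{Conclusion}\label{Sec: Conclusion}

For an atomless prior on the line with finite first moment, deterministic implementation follows from stochastic implementation by two elementary observations. The prior can be pooled on short intervals wherever the majorization constraint is slack. The variation left inside each interval can then run any lottery without moving the interval's mean. The resulting signals need not have nested-interval contours. Curtain couplings remain useful when that structure is wanted, but they are not needed for existence.

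\appendix
\section{Omitted proof: Lemma~\ref{Lemma: Stochastic}}\label{App: Proof}

We use the inverse transform martingale coupling of \citet{JM}, written as a symmetric measure on the unit square. Let
\[
A(t):=\int_0^t(g-y)_+\qquad\text{and}\qquad B(t):=\int_0^t(y-g)_+.
\]
By \eqref{Eq: Majorization}, $A\ge B$ and $A(1)=B(1)=:c$. Let $Q$ be the image of Lebesgue measure on $(0,c)$ under $s\mapsto(A^{-1}(s),B^{-1}(s))$, with inverses defined as for cdfs. (If $c=0$, then $Q=0$.) The marginals of $Q$ have densities $(g-y)_+$ and $(y-g)_+$. Since $A^{-1}\le B^{-1}$ and $g$ is non-decreasing,
\begin{equation}\label{Eq: Order}
y(u)<g(u)\le g(v)<y(v)\qquad\text{for $Q$-a.e. }(u,v).
\end{equation}

Define
\[
R(du,dv):=\frac{Q(du,dv)}{y(v)-y(u)},
\]
and let $R'$ be its reflection in the diagonal. By \eqref{Eq: Order}, the denominator is at least $g(u)-y(u)$, so the first marginal of $R$ is at most Lebesgue measure restricted to $\{g>y\}$. The denominator is also at least $y(v)-g(v)$, so the second marginal is at most Lebesgue measure restricted to $\{g<y\}$. Hence the common marginal $\rho$ of the symmetric measure $R+R'$ is at most Lebesgue measure restricted to $\{g\ne y\}$.

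Add to $R+R'$ the non-negative measure $dt-\rho(dt)$, placed on the diagonal. The result is the law of a pair $(U,V)$ of uniform variables. As $\rho$ does not charge $\{g=y\}$, we have $U=V$ a.s.\ on $\{g(V)=y(V)\}$. For bounded Borel $\varphi$,
\begin{align*}
\E\bigl[(y(V)-y(U))\,\varphi(U)\bigr]
&=\int\bigl(y(v)-y(u)\bigr)\bigl(\varphi(u)-\varphi(v)\bigr)\,dR\\
&=\int\bigl(\varphi(u)-\varphi(v)\bigr)\,dQ
=\int_0^1(g-y)\,\varphi .
\end{align*}
Thus $\E[y(V)|U]=g(U)$, and $M:=g(U)$ has all the required properties. \qed

\end{document}
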